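# Integrated Square Error Asymptotics for the Periodic Heat Equation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider kernel deconvolution on the $d$-dimensional torus with normal errors of covariance matrix $\Sigma$, that is, the backward heat equation with periodic boundary conditions. On the line the centred integrated square error has a chi-squared limit, and non-normality has been conjectured for the heat equation too. We show that the answer depends on the dimension and, for $d=2$, on the arithmetic of $\Sigma$. For the usual band-limited kernels and bandwidths $h\ge n^{-1/(5d)}$, the error is asymptotically normal for almost all bandwidths (in the sense of density) if and only if $d\ge3$, or $d=2$ and $\Sigma$ is a multiple of an integer matrix. For $d=2$ every $\Sigma$ admits bandwidths along which normality fails, and for $d\ge5$ none does. We also determine the speed of the normal approximation for most bandwidths.

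*Key words:* deconvolution, heat equation, integrated square error, inverse problems, values of quadratic forms

## 1. Introduction

Let $X_j=Z_j+\epsilon_j$, $j=1,\dots,n$, be independent observations on the torus $\mathbb R^d/(2\pi\mathbb Z)^d$, equipped with normalized Lebesgue measure. The $Z_j$ have an unknown density $f$. The errors are independent of them and $N(0,\Sigma)$ modulo $2\pi$, with $\Sigma=(\sigma_{ij})$ positive definite. If $\psi$ is the error density, then the density $g=f*\psi$ of the observations is the solution at time one of
$$\partial_tu=\tfrac12\sum_{i,j}\sigma_{ij}\partial_i\partial_ju,\qquad u(0,\cdot)=f.$$
Put $Q(k)=k^T\Sigma k$, $\Phi_g(k)=Ee^{i\langle k,X_1\rangle}$ and $\hat\Phi_n(k)=n^{-1}\sum_je^{i\langle k,X_j\rangle}$. The deconvolution estimator with kernel $K$ and bandwidth $h$ is
$$\hat f_n(x)=\sum_{k\in\mathbb Z^d}e^{-i\langle k,x\rangle}\,\Phi_K\big(h\sqrt{Q(k)}\big)\,e^{Q(k)/2}\,\hat\Phi_n(k),$$
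where $\Phi_K$ is the Fourier transform of $K$. Its centred integrated square error is
$$T_n=\int(\hat f_n-E\hat f_n)^2=\sum_{k\ne0}w_k|\hat\Phi_n(k)-\Phi_g(k)|^2,\qquad w_k=\Phi_K^2\big(h\sqrt{Q(k)}\big)e^{Q(k)}.\tag{1}$$
For the sinc kernel, $\hat f_n$ is the spectral cut-off estimator, and for square-integrable $f$ the statistic $T_n$ differs from $\int(\hat f_n-f)^2$ by a constant.

In direct density estimation the corresponding statistic is asymptotically normal (Bickel & Rosenblatt, 1973; Hall, 1984). Holzmann & Boysen (2006) discovered that for normal errors on the line its limit is chi-squared with two degrees of freedom. Their argument builds on the pointwise analysis of van Es & Uh (2005), and van Es & Gugushvili (2008) found a related Rayleigh limit for the supremum distance. Holzmann & Boysen conjectured that normality may fail in other severely ill-posed problems in the sense of Mair & Ruymgaart (1996), and named the heat equation.

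In this paper we ask for which heat equations this happens. All of them are severely ill-posed, and one might expect $\Sigma$ to affect only the constants. This is not so. We show that

> $T_n$ is asymptotically normal for almost all bandwidths if and only if $d\ge3$, or $d=2$ and $\Sigma$ is a multiple of an integer matrix.

Here "almost all" refers to the density of the set of values $h^{-2}$, and we use the two mild assumptions of section 2. For instance, two independent error components with variance ratio $2$ lead to a normal limit for almost all bandwidths, while the ratio $\sqrt2$ does not.

The reason is that $T_n$ is governed by the values $Q(k)$ just below $h^{-2}$. For $d\ge3$ there are usually many. For $d=2$ their average number per unit length is constant, so normality requires them to cluster. We prove that clustering persists on all large scales exactly for rational forms.

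Several results on quadratic forms enter. The pair correlation of the values of binary forms was found by Sarnak (1997) for almost all forms, and by Eskin *et al.* (2005) for Diophantine forms; Lindenstrauss *et al.* (2023) give rates. These results do not cover all irrational forms, and we treat the rest by Kloosterman sums. For rational forms we use the extension by Matomäki & Radziwiłł (2020) of Hooley's (1971) work on gaps between sums of two squares, and a sieve bound of Pollack (2020). For irrational forms with $d\ge3$ one could appeal to Eskin *et al.* (1998), but we give an elementary argument valid for every $\Sigma$.

Section 2 contains the results and their proofs, and section 3 some examples.

## 2. Integrated square error asymptotics

We work under two assumptions.

**Assumption 1**

$\Phi_K$ is real, continuous on $[-1,1]$ and zero outside. Moreover $\Phi_K(0)=1$, and $\Phi_K(1-t)\sim At^\alpha$ as $t\searrow0$ for some $A>0$, $\alpha\ge0$.

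**Assumption 2**

$n\ge h^{-5d}$.

Assumption 1 is essentially that of Holzmann & Boysen (2006), and the sinc kernel has $\alpha=0$. Assumption 2 is weak, since $ET_n$ stays bounded only if $h^{-2}=O(\log n)$.

With $G$ the standard normal distribution function, let
$$\Delta_n(h)=\inf_{a\in\mathbb R,\,b>0}\ \sup_x\big|P(T_n\le x)-G((x-a)/b)\big|.$$
A lower bound for $\Delta_n(h)$ thus excludes normality under every centring and scaling.

We write $s=h^{-2}$. The upper and lower densities of $E\subset(0,\infty)$ are the upper and lower limits of $R^{-2}|E\cap[0,R^2]|$ as $R\to\infty$. We call $T_n$ *asymptotically normal for almost all bandwidths* if $\Delta_n(h)\to0$ as $s\to\infty$ outside a set of density zero. Exceptional sets and the constants in $\ll$, $\asymp$ never depend on $n$ or $f$.

**Theorem 1**

*Let $d\ge3$ and let assumptions 1 and 2 hold. For every $\Sigma$ and $\varepsilon>0$ there are $C$ and a set $E$ of upper density at most $\varepsilon$ such that*
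$$C^{-1}h^{d/2-1}\le\Delta_n(h)\le Ch^{d/2-1},\qquad h^{-2}\notin E.\tag{2}$$
*If $d\ge5$, then $E$ can be taken bounded.*

The proof has three steps. We first express $\Delta_n(h)$ through the values of $Q$. We then show that most intervals of a large fixed length contain many such values, provided that few pairs of integer vectors are nearly parallel in a certain sense. Finally we count these pairs. The first two steps will also serve for $d=2$.

*Proof of theorem 1*

Let $\rho(x)=x^{2\alpha}e^{-x}1_{\{x\ge0\}}$ and
$$S_p(s)=\sum_{k\in\mathbb Z^d}\rho(s-Q(k))^p,\qquad\kappa(s)=\frac{S_3(s)}{S_2(s)^{3/2}}.$$
The first lemma is routine. That the third cumulant governs the normal approximation of Gaussian quadratic forms is well known (cf. Nourdin & Peccati, 2015).

**Lemma 1**

*For every $d\ge1$, under assumptions 1 and 2, $\Delta_n(h)\asymp\kappa(s)$ for all small $h$.*

*Proof.* Let $x=s-Q(k)\ge0$. Then $1-h\sqrt{Q(k)}$ lies between $x/(2s)$ and $x/s$. Hence $s^{2\alpha}e^{-s}w_k\ll\rho(x)$, and the reverse bound holds for $x\le t_0s$, with a fixed $t_0>0$. The terms with $x>t_0s$ are negligible, since some $k$ has $1\le x\ll\sqrt s$. Therefore
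$$\sum_{k\ne0}w_k^3\Big/\Big(\sum_{k\ne0}w_k^2\Big)^{3/2}\asymp\kappa(s).$$
By Hölder's inequality, $\kappa(s)\gg h^{d/2}$.

Let $\xi\in\mathbb R^N$, $N\ll h^{-d}$, have the coordinates $\sqrt2\cos\langle k,X_1\rangle$ and $\sqrt2\sin\langle k,X_1\rangle$, with one $k$ from each pair $\pm k$ satisfying $0<Q(k)\le s$. As $0<\min\psi\le g\le\max\psi$, the eigenvalues of the covariance matrix of $\xi$ lie in $[\min\psi,\max\psi]$. By (1), $nT_n$ is the diagonal quadratic form with coefficients $w_k$, evaluated at the centred normalized sum of $n$ copies of $\xi$.

Bentkus (2003) bounds the error of the normal approximation of such a sum, over convex sets, by $400N^{1/4}n^{-1/2}$ times the third absolute moment of the standardized summand. Here this is $O(N^{7/4}n^{-1/2})=O(h^{3d/4})=o(\kappa(s))$. We may therefore replace $nT_n$ by $\sum a_jY_j^2$ with independent standard normal $Y_j$. By the min-max principle, the ordered $a_j$ are comparable to the ordered $w_k$.

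Rescale so that $2\sum a_j^2=1$, and put $V=\sum a_j(Y_j^2-1)$ and $\gamma=\sum a_j^3\asymp\kappa(s)$. The Berry–Esseen theorem gives the upper bound. Suppose that along some sequence the distance of $V$ from the normal family is $o(\gamma)$.

If $\gamma\not\to0$, then, as $EV^4\le15$ and $EV^3=8\gamma$, a subsequence has a limit with variance one and positive third moment. By convergence of types this limit must be normal, a contradiction.

If $\gamma\to0$, let $a=\max a_j\le\gamma^{1/3}$. For $|t|\le\gamma^{-1/4}$,
$$Ee^{itV}=e^{-t^2/2}\big(1+\tfrac43\gamma(it)^3+O(a\gamma t^4+\gamma^2t^6)\big).$$
For all $t$ and small $a$, concavity of the logarithm gives
$$|Ee^{itV}|\le(1+4a^2t^2)^{-1/(8a^2)}\le(1+t^2/8)^{-4}.$$
Fourier inversion yields $P(V\le x)=G(x)+\frac43\gamma(1-x^2)G'(x)+o(\gamma)$ uniformly in $x$. A normal distribution function within $O(\gamma)$ of $G$ equals $G(x)+(c_1+c_2x)G'(x)+O(\gamma^2)$ for some $c_1,c_2$. Evaluation at $x=-1,0,1$ gives a contradiction. ∎

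From now on let $d\ge2$, and put
$$N_L(s)=\#\{k:L\le s-Q(k)\le2L\}.$$
Call an unbounded set $\mathcal R\subset(1,\infty)$ *regular* if for each $\varepsilon>0$ there are $L\ge1$ and $c>0$ such that, for all large $R\in\mathcal R$,
$$\big|\{s\le R^2:N_L(s)<cR^{d-2}\}\big|\le\varepsilon R^2.$$
We have $S_p(s)\ge N_L(s)\min_{[L,2L]}\rho^p$ and $\int_0^{R^2}S_p(s)\,ds\ll R^d$. By Markov's inequality, if $\mathcal R$ is regular and $R\in\mathcal R$ is large, then
$$S_2(s)\asymp S_3(s)\asymp s^{d/2-1},\qquad\kappa(s)\asymp h^{d/2-1}\tag{3}$$
for all $s\le R^2$ outside a set of measure $3\varepsilon R^2$. The constants depend on $\varepsilon$.

Let $M(U,V)$ be the number of pairs of non-zero vectors $u,m\in\mathbb Z^d$ with
$$|u|\le U,\qquad|m|\le V,\qquad|m\wedge\Sigma u|\le\|\Sigma\|,$$
where $|x\wedge y|$ is the area of the parallelogram spanned by $x$ and $y$.

**Lemma 2**

*The set $\mathcal R$ is regular if, for $R\in\mathcal R$ and $1\le V\le U\le R$,*
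$$M(U,V)\ll UV^{d-1}+R^{6/25}U^{7/4}.\tag{4}$$

*Proof.* For $z=R^{-2}-it$ put $\theta(t)=\sum_ke^{-zQ(k)}$ and $\theta_0(t)=(\pi/z)^{d/2}(\det\Sigma)^{-1/2}$. These are the Fourier transforms of the measures
$$\mu=\sum_ke^{-Q(k)/R^2}\delta_{Q(k)},\qquad\mu_0(dx)=c_\Sigma\,x^{d/2-1}e^{-x/R^2}1_{\{x>0\}}\,dx.$$
We claim that for small fixed $\tau$, with a constant independent of $\tau$,
$$\int_{|t|\le\tau}|\theta-\theta_0|^2\,dt\ll(\tau+o(1))R^{2d-2}.\tag{5}$$

Poisson summation gives $\theta=\theta_0\sum_m\exp(-\pi^2m^T\Sigma^{-1}m/z)$. For $|t|\le R^{-3/2}$ we have $\Re(1/z)\ge R/2$, so $\theta-\theta_0$ is exponentially small in $R$. On the remaining range $\int|\theta_0|^2\ll R^{3(d-1)/2}$, and only $\int|\theta|^2$ needs attention.

We use Weyl differencing, as in Götze & Margulis (2010, lemma 4.4). Write $|\theta|^2$ as a sum over pairs $(l+u,l)$ and apply Poisson summation in $l$. This gives
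$$|\theta(t)|^2\ll R^d\sum_{u,m}\exp\big(-c|u|^2/R^2-cR^2|t\Sigma u/\pi-m|^2\big).$$
The points $(u/R,\,R(t\Sigma u/\pi-m))$ form a lattice. Taking differences shows that a cube of diameter one contains no more of them than the closed unit ball does. Hence
$$|\theta(t)|^2\ll R^d\,\#\{(u,m):|u|\le R,\ |t\Sigma u/\pi-m|\le1/R\}.$$

Integrate over $R^{-3/2}<|t|\le\tau$. If $u=0$ then $m=0$, and the contribution is $O(\tau R^d)$. A pair with $u\ne0$ is counted on a set of $t$ of measure $O(1/(R|u|))$. If $m=0$, then $|u|\ll R^{1/2}$, and these pairs contribute $O(R^{3(d-1)/2})$. All other pairs satisfy $|m|\le C\tau|u|$ and $|m\wedge\Sigma u|\le\|\Sigma\|$. By (4) they contribute
$$\ll R^{d-1}\sum_{U=R,R/2,\dots}\frac{M(U,C\tau U)}U\ll R^{d-1}\big((\tau R)^{d-1}+R^{99/100}\big).$$
This proves (5).

Now let $b(x+\frac32)=(1-4x^2)(\sin(ax)/(ax))^4$, with $a$ so large that $\int b>0$. Then $b\le1_{[1,2]}$, and the Fourier transform of $b$ vanishes outside $[-4a,4a]$. For $b_L(x)=b(x/L)$ we have $N_L\ge b_L*\mu$.

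By dominated convergence, $b_L*\mu_0(s)\ge2c_\varepsilon LR^{d-2}$ for $\varepsilon R^2\le s\le R^2$ and large $R$, where $c_\varepsilon>0$ does not depend on $L$. By Plancherel's theorem and (5),
$$\int|b_L*(\mu-\mu_0)|^2\ll L^2(L^{-1}+o(1))R^{2d-2}.$$
Hence $N_L(s)\ge c_\varepsilon LR^{d-2}$ on $[\varepsilon R^2,R^2]$ outside a set of measure $\ll c_\varepsilon^{-2}(L^{-1}+o(1))R^2$. It remains to take $L$ large. ∎

*Proof of theorem 1 continued*

We use the following consequence of Blichfeldt's (1921) inequality. If the points of a lattice $\Lambda$ in a symmetric convex body $D$ span an $r$-dimensional space $H$, then
$$\#(D\cap\Lambda)\ll\operatorname{vol}_r(D\cap H)/\operatorname{covol}(\Lambda\cap H).\tag{6}$$
If $r=1$, at most two of these points are primitive.

For $\eta\le\|\Sigma\|$, let $P(U,V,\eta)$ count the pairs of primitive vectors with $|u|\le U$, $|m|\le V$ and $|m\wedge\Sigma u|\le\eta$. For fixed $m$, the vector $u$ lies in a cylinder of length $2U$ and radius $O(\eta/|m|)=O(1)$. Its central sections of dimension $r\ge2$ have volume $O(\eta U/|m|)$. By (6) there are $O(1+\eta U/|m|)$ primitive $u$, so that $P\ll V^d+\eta UV^{d-1}$. If $U\le V$, we exchange the roles of $u$ and $m$. In either case
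$$P(U,V,\eta)\ll\min(U,V)^d+\eta UV^{d-1}.$$
Since $\sum_{j\ge1}\min(U/j,V)^d\ll UV^{d-1}$, summation over multiples gives
$$M(U,V)=\sum_{j,l\ge1}P\Big(\frac Uj,\frac Vl,\frac{\|\Sigma\|}{jl}\Big)\ll UV^{d-1}\sum_{l\ge1}l^{1-d}.\tag{7}$$
The series converges for $d\ge3$. By lemma 2 the set $(1,\infty)$ is regular, and (2) follows from (3) and lemma 1.

For $d\ge5$, Götze (2004) proved that $\#\{k:Q(k)\le s\}$ equals the volume of the ellipsoid up to $O(s^{d/2-1})$. Thus every unit interval below $s$ contains $O(s^{d/2-1})$ values $Q(k)$, and $N_L(s)\gg s^{d/2-1}$ for a large fixed $L$. So (3) holds for all large $s$. ∎

*Remark 1.* For $d=3,4$ and $\Sigma=\sigma^2I$ there are no exceptional bandwidths for normality either. Every integer $m\equiv1\pmod4$ has $\gg m^{1/3}$ representations as a sum of three squares (Siegel, 1935). Hence $S_2(s)\to\infty$ and $\kappa(s)\ll S_2(s)^{-1/2}\to0$. For general $\Sigma$ in these two dimensions we do not know whether exceptional bandwidths exist.

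For $d=2$ the series in (7) diverges, and the arithmetic of $\Sigma$ becomes decisive. Call $\Sigma$ *rational* if it is a real multiple of an integer matrix, and *irrational* otherwise. Call it *Diophantine* if for some $c,N>0$ and all integers $p_1,p_2$ and $q\ge1$,
$$|\sigma_{12}/\sigma_{11}-p_1/q|+|\sigma_{22}/\sigma_{11}-p_2/q|\ge cq^{-N}.\tag{8}$$
Lebesgue almost every $\Sigma$ is Diophantine.

**Theorem 2**

*Let $d=2$ and let assumptions 1 and 2 hold.*

*(a) If $\Sigma$ is irrational, then for every $\varepsilon>0$ there are $c>0$ and a set $E$ of lower density at most $\varepsilon$ such that $\Delta_n(h)\ge c$ for $h^{-2}\notin E$. If $\Sigma$ is Diophantine, $E$ can be chosen of upper density at most $\varepsilon$.*

*(b) If $\Sigma$ is rational, then as $h^{-2}\to\infty$ outside a set of density zero,*
$$\Delta_n(h)=\big(\log(1/h)\big)^{-(\log2)/4+o(1)}.$$

*(c) For every $\Sigma$ there is a sequence $h\to0$ along which $\Delta_n(h)$ is bounded away from zero.*

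*Proof of theorem 2*

For (a), by (3) and lemma 1, it suffices to find a regular set $\mathcal R$, and to show that $(1,\infty)$ is regular if $\Sigma$ is Diophantine.

Let $\Sigma$ be Diophantine and $\lambda=\pi/\sqrt{\det\Sigma}$. Theorem 1.3 of Eskin *et al.* (2005), applied to $Q(k)-Q(l)$, gives for each $y>0$
$$\#\{(k,l):Q(k),Q(l)<R^2,\ 0<Q(k)-Q(l)<y\}\sim\lambda^2yR^2.$$
Moreover, each value of $Q$ is taken at most four times. Indeed, write $Q=\sum_i\alpha_iQ_i$ with non-zero rational forms $Q_i$ and with $\alpha_i$ linearly independent over $\mathbb Q$. Then $Q(l)=Q(k)$ implies $Q_1(l)=Q_1(k)$, and $Q_1$ is not proportional to $Q$, so Bézout's theorem applies.

Let $N'$ be defined as $N_L$, but counting only $k$ with $Q(k)<R^2$. Then $\int N'\sim\lambda LR^2$ and
$$\int N'^2=\sum_{k,l}\big(L-|Q(k)-Q(l)|\big)_+\le(\lambda^2L^2+4\lambda L+o(1))R^2.$$
By the Cauchy–Schwarz inequality, $N'\ge1$ on a subset of $[0,R^2+2L]$ of measure at least $(1+o(1))R^2/(1+4/(\lambda L))$. Hence $(1,\infty)$ is regular.

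The remaining irrational matrices are covered by lemma 2 and the next lemma. The idea is to work at a scale at which $\Sigma$ cannot be distinguished from a rational matrix with a large denominator.

**Lemma 3**

*If $d=2$ and $\Sigma$ is irrational but not Diophantine, then (4) holds on an unbounded set $\mathcal R$.*

*Proof.* There are coprime triples $(q,p_1,p_2)$ with $q\to\infty$ for which the left-hand side of (8) is at most $q^{-50}$. Put
$$R=q^{25},\qquad B=\begin{pmatrix}q&p_1\\p_1&p_2\end{pmatrix}.$$
For large $q$ we have $|Bm|\asymp q|m|$ and $\det B\asymp q^2$. The pairs counted by $M(U,V)$ satisfy $|m\wedge Bu|\ll q$. After rotating $m$ by a right angle, this reads $|\langle Bm,u\rangle|\ll q$. Write $Bm=\nu y$ with an integer $\nu\ge1$ and $y$ primitive, and let $r=\langle y,u\rangle$. Then $\nu|r|\ll q$.

*Pairs with $r=0$.* For given $m$ there are at most $2U/|y|$ vectors $u$, and all positive multiples of $m$ have the same $y$. So the number of these pairs is at most
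$$2UV\sum_{m\text{ primitive},\ |m|\le R}\frac1{|m||y|}.\tag{9}$$
We show that the sum is bounded.

For primitive $m$, the integer $\nu$ divides $\det B$, which has $O(q^{1/40})$ divisors. As the entries of $B$ are coprime, the Smith normal form shows that $\{m:\nu\mid Bm\}$ is a lattice of index $\nu$. By (6) it contains $O(1+H^2/\nu)$ primitive vectors of length below $2H$. Also $1/(|m||y|)\asymp\nu/(q|m|^2)$ and $\nu\ll q|m|$. Thus the range $H\le|m|<2H$ contributes $O(q^{1/40}(H^{-1}+q^{-1}))$ to the sum, and all $|m|\ge q^{1/20}$ together contribute $o(1)$. The terms with $|m|<q^{1/20}$ and $|y|>q^{1/7}$ contribute $O(q^{1/20-1/7})$.

The remaining terms have $|m|,|y|\le q^{1/7}$. Suppose that they include three pairwise non-parallel vectors $m_i$. The three linear equations $y_i\wedge B'm_i=0$ in the entries of a matrix $B'$ force $B^{-1}B'$ to have three eigendirections, and hence to be scalar. By Cramer's rule they have a non-zero integer solution with entries at most $6q^{6/7}$ in modulus. This solution is an integer multiple of $B$, which is impossible for large $q$. So at most four terms remain, and (9) is $O(UV)$.

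*Pairs with $r\ne0$.* Write $e(x)=e^{2\pi ix}$ and $y^\perp=(y_2,-y_1)$. Choose $u_y\in\mathbb Z^2$ with $\langle y,u_y\rangle=1$, and put $x(y)=\langle u_y,y^\perp\rangle/|y|^2$. If $y_2\ne0$ and $\bar y_1$ is the inverse of $y_1$ modulo $y_2$, direct computation gives
$$x(y)\equiv\frac{\bar y_1}{y_2}-\frac{y_1}{y_2|y|^2}\pmod1.\tag{10}$$
The solutions of $\langle y,u\rangle=r$ are $u=ru_y+jy^\perp$, $j\in\mathbb Z$, and $|u|\le U$ implies $|rx(y)+j|\le U/|y|$.

Fix $\nu$, $r$ and a power of two $W\ll qV/\nu$. Let $\mathcal Y$ be the set of primitive $y$ with $W\le|y|<2W$ and $\nu y\in B\mathbb Z^2$, and put $\delta=U/W$. Majorize $1_{[-1,1]}(x)$ by $2(\sin x/x)^2$ and apply Poisson summation in $j$. The number of pairs with $y\in\mathcal Y$ is then
$$\ll\delta\,\#\mathcal Y+\max_{0<|l|\ll1/\delta}\Big|\sum_{y\in\mathcal Y}e(lr\,x(y))\Big|.\tag{11}$$
Summed over $W$, $r$ and $\nu$, the first term gives
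$$\ll qU\sum_{\nu,y}\frac1{|\nu y|}\ll U\sum_{0<|m|\ll V}\frac1{|m|}\ll UV.$$

In the second term $0<|lr|\ll q^2$. By (10), dropping $y_2=0$ and replacing $x(y)$ by $\bar y_1/y_2$ costs $O(q^2W)$. The condition $\nu y\in B\mathbb Z^2$ defines a subgroup of finite index in $\mathbb Z^2$, whose indicator is an average of characters $e(\zeta_1y_1+\zeta_2y_2)$. For fixed $y_2$, the variable $y_1$ runs through the integers coprime to $y_2$ in at most two intervals of length $O(W)$. Weil's bound for Kloosterman sums (Iwaniec & Kowalski, 2004, corollary 11.12) and completion give, for each such interval and uniformly in $\zeta_1\in\mathbb R$,
$$\sum_{y_1}e\big(lr\,\bar y_1/y_2+\zeta_1y_1\big)\ll\frac W{|y_2|}\,|lr|^{1/2}|y_2|^{3/4}.$$
Summing over $y_2$, the second term in (11) is $O(q^2W^{7/4})$. There are $O(q^2)$ pairs $(\nu,r)$, and $W\ll qU$. The total is therefore $O(q^6U^{7/4})=O(R^{6/25}U^{7/4})$. ∎

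*Proof of theorem 2 continued*

This proves (a), and hence (c) for irrational $\Sigma$. Now let $\Sigma$ be rational. Completing the square, we identify $\mathbb Z^2$ with a subgroup $\Gamma$ of finite index in the ring of integers $\mathcal O$ of an imaginary quadratic field, in such a way that $Q=c_0\operatorname{Nm}$, where $\operatorname{Nm}$ is the norm. Fix an integer $q\ge1$ with $q\mathcal O\subset\Gamma$.

Let $r(m)$ be the number of elements of $\Gamma$ of norm $m$, and $I(m)$ the number of ideals of norm $m$. The function $I$ is multiplicative and $I(p)=1+\chi(p)$, with $\chi$ the quadratic character of the field. Let $\omega(m)$ count the distinct split primes dividing $m$. Then
$$2^{\omega(m)}\ll r(m)\le6I(m)\qquad\text{if }r(m)>0.\tag{12}$$

The upper bound holds as there are at most six units. For the lower bound, take $\xi\in\Gamma$ of norm $m$. For each split prime $p\mid m$ with $p\nmid q$, choose a prime ideal $\mathfrak p\mid(\xi)$ above $p$. Sort these ideals by the class of $\bar{\mathfrak p}/\mathfrak p$ in the ray class group modulo $q$, whose order we call $J$. From each class select a subset whose size is divisible by $J$. A class with $t$ members offers at least $2^{t-J}$ choices. The product of the selected $\bar{\mathfrak p}/\mathfrak p$ has a generator $\eta\equiv1$ modulo $q$, of norm one. Then $\xi\eta$ is integral and congruent to $\xi$ modulo $q$, so it lies in $\Gamma$. Different selections give different ideals $(\xi\eta)$, and (12) follows.

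We need two further results. First, let $F\ge0$ be multiplicative and bounded by the divisor function. For each prime $\ell\le x$ exclude $\nu_\ell\in\{0,1\}$ non-zero residue classes modulo $\ell$. By theorem 1.1 of Pollack (2020), the sum over the remaining integers satisfies, uniformly in the excluded classes,
$$\sum_{m\le x}F(m)\ll\frac x{\log x}\exp\Big(\sum_{\ell\le x}\frac{F(\ell)-\nu_\ell}\ell\Big).\tag{13}$$
Secondly, if $n_1<n_2<\cdots$ are the positive norms of elements of $\mathcal O$, theorem 1.5 of Matomäki & Radziwiłł (2020) gives
$$\sum_{n_i\le x}(n_{i+1}-n_i)^{5/4}\ll x(\log x)^{1/8}.\tag{14}$$

To prove (b), put $\vartheta=(\log2)/2$ and fix $\varepsilon>0$. Call $m\le R^2/c_0$ *atypical* if $r(m)>0$ and $r(m)$ lies outside $[(\log R)^{\vartheta-\varepsilon},(\log R)^{\vartheta+\varepsilon}]$. For small $t>0$, apply (13), with no class excluded, to $F=I^t$ and to $F=2^{-t\omega}1_{\{I>0\}}$. The two sums are
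$$\ll x(\log x)^{2^{\pm t-1}-1}=x(\log x)^{-1/2\pm t\vartheta+O(t^2)}.$$
By (12) and Markov's inequality, there are $O(R^2(\log R)^{-1/2-2\delta})$ atypical integers, for some $\delta>0$.

Let $H=(\log R)^{1/2+\delta}$. For all $s\le R^2$ outside a set of measure $o(R^2)$, the following statements hold.

1. Some $m$ with $r(m)>0$ has $1\le s-c_0m\le H$. This follows from (14), as $r(q^2n_i)>0$.
2. No atypical $m$ has $0\le s-c_0m\le2H$. This follows from the count just made.
3. The terms of $S_1(s)$ with $s-Q(k)>2H$ sum to at most $e^{-H}$. Indeed, their integral over $s\le R^2$ is $O(R^2H^{2\alpha}e^{-2H})$.

Let $\rho_*=\max_k\rho(s-Q(k))$, and let $x_0$ be the smallest of the numbers $s-Q(k)$ that are at least one. For $x\ge x_0$,
$$\rho(x)\le\rho_*(1+x-x_0)^{2\alpha}e^{-(x-x_0)}.$$
Only boundedly many $m$ have $0\le s-c_0m<1$. Hence
$$\sum_{m:\,r(m)>0}\rho(s-c_0m)\ll\rho_*.\tag{15}$$
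By statement 1, $\rho_*\ge e^{-H}$. By statements 2 and 3, the maximum $\rho_*$ is attained at an $m$ that is not atypical. Together with (15) this gives, for $p=2,3$,
$$(\log R)^{\vartheta-\varepsilon}\le S_p(s)/\rho_*^p\le S_1(s)/\rho_*\ll(\log R)^{\vartheta+\varepsilon}.$$
Thus $\kappa(s)=(\log R)^{-\vartheta/2+O(\varepsilon)}$, and $\log R\asymp\log(1/h)$ for $R\le s\le R^2$. Letting $\varepsilon\to0$ slowly and applying lemma 1 proves (b).

To prove (c), let $p$ run through the primes in $(x/2,x]$ that are norms of elements of $\mathcal O$. By Chebotarev's theorem there are $\gg x/\log x$ of them. For $s_p=c_0q^2p+1$ we have $S_3(s_p)\ge\rho(1)^3$ and
$$S_1(s_p)=\sum_{j\ge-1/c_0}r(q^2p-j)\,\rho(1+c_0j).$$
The term $j=0$ is bounded, and the terms $j>(\log x)^2$ sum to $o(1)$. For any other $j$, the integer $q^2p-j$ avoids the non-zero class $-j$ modulo each prime $\ell\le\sqrt x$ with $\ell\nmid qj$. Since $\sum_\ell\chi(\ell)/\ell$ converges, (12) and (13) give
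$$\sum_pr(q^2p-j)\ll\frac x{\log x}\exp\Big(\sum_{\ell\mid qj}\frac1\ell\Big)\ll\frac{|j|\,x}{\log x}.$$
So the average of $S_1(s_p)$ over $p$ is bounded as $x\to\infty$. For some $p$ we thus have $S_2(s_p)\ll S_1(s_p)\ll1$, and $\kappa(s_p)\gg1$. Lemma 1 completes the proof. ∎

**Corollary 1**

*Under assumptions 1 and 2, $T_n$ is asymptotically normal for almost all bandwidths if and only if $d\ge3$, or $d=2$ and $\Sigma$ is rational.*

*Proof.* For $d\ge3$, (3) shows that $\{s:\kappa(s)>s^{-1/8}\}$ has density zero. For $d=2$ use theorem 2. For $d=1$ the values of $Q$ lie in $\sigma_{11}\mathbb Z$ and are taken at most twice. The argument for (15) then gives $S_2\ll\rho_*^2$, so that $\kappa\gg1$. ∎

*Remark 2.* In theorem 2(a), lower density cannot be replaced by upper density for all irrational $\Sigma$. For fixed $R$, the average of $\kappa(s)\le1$ over $[1,R^2]$ is continuous in $\Sigma$ by dominated convergence. For rational $\Sigma$ it tends to zero as $R\to\infty$. By Baire's theorem its lower limit is zero on a residual set of matrices. For the irrational matrices in this set, ranges in which most bandwidths give a nearly normal law alternate indefinitely with ranges in which most do not.

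## 3. Examples

For the ordinary heat equation, $\Sigma=\sigma^2I$, the conjecture of Holzmann & Boysen (2006) is now decided in every dimension. For $d=1$ normality fails along every sequence of bandwidths. For $d=2$ it fails along some sequences but holds for almost all bandwidths. For $d\ge3$ it holds along every sequence.

Next let $d=2$ and $\Sigma=\operatorname{diag}(1,\beta)$. If $\beta$ is an irrational algebraic number, then $\Sigma$ is Diophantine by Liouville's theorem. The law of $T_n$ then keeps a fixed distance from every normal law for, say, 99% of the bandwidths. If $\beta$ is rational, normality holds for almost all bandwidths, but it is reached very slowly. For non-exceptional bandwidths with $h^{-2}\asymp\log n$, theorem 2(b) gives
$$\Delta_n(h)=(\log\log n)^{-0.173\ldots+o(1)}.$$
In dimension three, theorem 1 gives the order $(\log n)^{-1/4}$ for most such bandwidths.

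We end with a heuristic, which we do not prove. Take $d=2$, the sinc kernel and uniform $f$, and draw $s$ uniformly from $[R^2,2R^2]$. Then $ne^{-s}T_n$ is close in law to $2\sum_je^{-x_j}E_j$. Here the $E_j$ are independent standard exponential variables, and the $x_j$ are the non-negative numbers $s-Q(k)$, one for each pair $\pm k$. The conjecture of Berry & Tabor (1977) predicts that for generic $\Sigma$ the $x_j$ converge to a Poisson process of intensity $\pi/(2\sqrt{\det\Sigma})$. The limit would then be chi-squared again, with $\pi/\sqrt{\det\Sigma}$ degrees of freedom in place of the two found on the line.
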